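# The size of bootstrap threshold tests under an explosive null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum Lagrange multiplier (supLM) test of a linear autoregression against a threshold autoregression when the null model has an explosive root. The statistic then behaves like the maximum of a linear process. With unbounded innovations it diverges, and the recursive residual bootstrap can be inconsistent. We prove that the bootstrap test nevertheless almost keeps its level. For every innovation distribution with four moments, its asymptotic size at level $\alpha$ is at most $-\log(1-\alpha)$, which is 5.13% for a 5% test. For unbounded innovations it is also at least $\alpha$. Both bounds are sharp. We give a necessary and sufficient condition for the $p$-value to be asymptotically uniform, which holds for tails lighter than exponential. For regularly varying tails we find the limit law of the $p$-value, and it attains the upper bound. No density or domain-of-attraction condition is needed for the bounds.

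## 1 Introduction

Threshold autoregressive (TAR) models describe series whose dynamics change at some level. One reason to fit them is growth: a population or a price may keep multiplying at a constant rate, or it may change regime once it is large. In this setting the linear null hypothesis is an explosive autoregression.

The classical theory of threshold tests assumes stationarity, see Chan (1990) and Hansen (1996). Under that assumption, Giannerini, Goracci and Rahbek (2024) established the validity of the recursive residual bootstrap for the supLM test. Their motivation includes data whose estimated parameters point to non-stationarity, and their application is to population dynamics. Unit-root nulls are treated by Caner and Hansen (2001) and Chan et al. (2020). Katsouris (2023) allows locally explosive regressors, with a stationary threshold variable. For explosive autoregressions, Basawa et al. (1989) and Datta (1995) justify the bootstrap of the least squares estimator. We know of no result on the threshold test, bootstrapped or not, under a fixed explosive root.

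The difficulty is that an explosive path is eventually monotone. Each threshold therefore splits the sample in time, and the slope of the first regime is estimated from its last few observations. Searching over thresholds turns the statistic into a maximum over a number of local averages proportional to $n$. The bootstrap is known to fail for maxima (Bickel and Freedman, 1981; Athreya, Fukuchi and Lahiri, 1999). An inconsistent bootstrap can still give uniform $p$-values (Cavaliere and Georgiev, 2020), but here that can fail too.

In this paper we show that the failure has a small and universal bound. For unbounded innovations, the bootstrap $p$-value $\hat p_n$ satisfies

$$1-e^{-U_n}-o_p(1)\le \hat p_n\le U_n+o_p(1),$$

where $U_n$ is uniform on $(0,1)$. The reason is that an extreme innovation occurs exactly once in the sample and a Poisson number of times in a bootstrap sample. We prove that this is asymptotically the only difference between the two.

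Several ideas are borrowed. The geometric weights of explosive least squares go back to Anderson (1959), and the separation of explosive and stable components is as in Lai and Wei (1983). Poisson multiplicities underlie the work of Athreya (1987) and Knight (1989) on the bootstrap with heavy tails. Asymptotic independence of sums and maxima is classical, see Hsing (1995). The change in the extremes of moving averages at exponential tails is due to Rootzén (1986).

Section 2 defines the test. Section 3 describes the bootstrap and states the size bounds, and Section 4 shows when they are attained. Proofs are in Section 5, with two auxiliary lemmas in the Supplement.

### 1.1 Notation

$P^*$ and $E^*$ are conditional on the data, and $Z_n^*=o_{p^*}(1)$ means that $P^*(|Z_n^*|>\delta)\to0$ in probability for every $\delta>0$. Weak convergence is written $\Rightarrow$, the lag operator is $L$, and $C$ is a generic constant. Distribution functions $F_n$ are called *diffuse* if

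$$\lim_{\delta\downarrow0}\limsup_n\sup_x\,[F_n(x+\delta)-F_n(x)]=0.$$

Adding $o_p(1)$ to variables with diffuse laws changes their distribution functions by $o(1)$, uniformly. Results proved for deterministic sequences of laws are applied to data-dependent ones by restricting to events of probability close to one on which the hypotheses hold.

## 2 Preliminaries

Consider the TAR($p$) model with delay $d$ and fixed initial values,

$$X_t=\phi_0+\sum_{i=1}^p\phi_iX_{t-i}+\Big(\Psi_0+\sum_{i=1}^p\Psi_iX_{t-i}\Big)I(X_{t-d}\le r)+\varepsilon_t,\qquad t=1,\dots,n.$$

The null hypothesis, maintained throughout, is $\Psi_0=\dots=\Psi_p=0$. Let $\mathrm{RSS}_0$ and $\mathrm{RSS}_1(r)$ be the residual sums of squares of the linear and threshold fits. The supLM statistic is

$$T_n=\max_r\frac{\mathrm{RSS}_0-\mathrm{RSS}_1(r)}{\tilde\sigma^2},\qquad \tilde\sigma^2=\frac{\mathrm{RSS}_0}{n-p-1}.$$

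The threshold $r$ runs over the order statistics of $X_{1-d},\dots,X_{n-d}$ with rank in

$$K=\{k: an\le k\le(1-a)n\},\qquad 0<a<1/2.$$

We put $\tau=1-2a$. The search between the quartiles has $\tau=1/2$.

## 3 The bootstrap

Let $\tilde\phi$ and $\tilde\varepsilon_t$ be the estimates and residuals of the linear fit. The residuals sum to zero. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$, put $\varepsilon_t^*=\tilde\varepsilon_{I_t}$, and generate

$$X_t^*=\tilde\phi_0+\sum_{i=1}^p\tilde\phi_iX^*_{t-i}+\varepsilon_t^*$$

from the original initial values. The statistic $T_n^*$ is computed from $X^*$ exactly as $T_n$ is from $X$. In particular the percentiles are recomputed, since $X^*$ may diverge in the opposite direction to $X$. The bootstrap $p$-value is $\hat p_n=P^*(T_n^*\ge T_n)$.

### 3.1 Bootstrap asymptotic theory

**Assumption 1.** The $\varepsilon_t$ are iid with law $F$, mean zero, positive variance and finite fourth moment. Moreover,

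$$1-\sum_{i=1}^p\phi_iz^i=(1-\rho z)\psi(z),$$

where $\rho>1$ and $\psi$ has no zeros in $|z|\le1$.

By scale invariance we take the variance to be one. Put

$$c=\sqrt{1-\rho^{-2}},\qquad \ell=\lceil\log^2n\rceil,\qquad W=c\sum_{j\ge1}\rho^{-j}\varepsilon_j.$$

A convergent series of independent variables has a continuous law if the product of their largest atom masses is zero (Lévy, 1931). Hence $W$ has a continuous law.

For $\xi\in\mathbb R^n$, extended by zero to $t\le0$, let $u_t=\psi(L)^{-1}\xi_t$ and $z_t(\xi)=(1,u_{t-1},\dots,u_{t-p+1})^\intercal$. Let $\Gamma=\lim_t E[z_t(\varepsilon)z_t(\varepsilon)^\intercal]$, which is positive definite. Define

$$S_k(\xi)=\frac{\Gamma^{-1/2}}{\sqrt n}\sum_{t\le k}z_t(\xi)\xi_t,\qquad Q_k(\xi)=\frac{\|S_k-\frac knS_n\|^2}{\frac kn(1-\frac kn)},\qquad Y_k(\xi)=c\sum_{j=0}^{\ell-1}\rho^{-j}\xi_{k-j},$$

and

$$M(\xi)=\max_{k\in K}\{Q_k(\xi)+Y_k(\xi)^2\}.$$

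We also write $W_k=Y_k-c\xi_k$, and $Q(s)=\|B(s)\|^2/(s(1-s))$ for a $p$-dimensional standard Brownian bridge $B$. Finally, $\varepsilon_t^\dagger=\varepsilon_{I_t}$ denotes the resampled true innovations.

**Proposition 2 (Reduction).** *Under Assumption 1, $T_n=M(\varepsilon)+o_p(1)$ and $T_n^*=M(\varepsilon^*)+o_{p^*}(1)$. If $F$ has unbounded support, then also $T_n^*=M(\varepsilon^\dagger)+o_{p^*}(1)$, and $T_n\to\infty$ in probability.*

**Remark 3.** With unbounded innovations, any test based on fixed critical values therefore rejects the true null with probability tending to one.

For general $F$, the maximum $M$ need not have a limit law under any normalisation. We therefore compare distributions directly. Call a sequence of laws $H_n$ *regular* if $H_n\Rightarrow F$, the fourth moments converge to that of $F$, and the means are $O(n^{-1/2})$.

**Proposition 4 (Comparison).** *Let $\xi$ and $\xi'$ be iid samples of size $n$ from regular laws $H_n$ and $H_n'$.*

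1. *The laws of $M(\xi)$ are diffuse.*
2. *Suppose $\ell^2\delta_n\to0$ and $(1+\delta_n)^{-1}H_n'(A)\le H_n(A)\le(1+\delta_n)H_n'(A)$ for all half-lines $A$. Then $\sup_x|P(M(\xi)\le x)-P(M(\xi')\le x)|\to0$.*

Write $\varepsilon_t=F^{-1}(\zeta_t)$ with $\zeta_t$ iid uniform, and let $w=n^{-4/5}$. Call $t$ *extreme* if $\zeta_t\notin[w,1-w]$. Let $\mathcal G_n$ be generated by the unordered set of extreme $\zeta_t$, and let $v_1,\dots,v_N$ be the corresponding innovations. The next result is the main step.

**Proposition 5 (Factorisation).** *Let Assumption 1 hold with $F$ unbounded. There are constants $\gamma_n\downarrow0$ and $\mathcal G_n$-measurable $G_n(x)\in[0,1]$ with the following property. Put*

$$q(v,x)=\big(\tau P(|cv+W|>\sqrt x)-\gamma_n\big)_+,\qquad q_i=q(v_i,x).$$

*Then, uniformly in $x\ge0$,*

$$P(M(\varepsilon)\le x\mid\mathcal G_n)=A_n(x)+o_p(1),\qquad A_n(x):=G_n(x)\prod_{i=1}^N(1-q_i),$$

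$$P^*(T_n^*\le x)=A_n^*(x)+o_p(1),\qquad A_n^*(x):=G_n(x)\prod_{i=1}^Ne^{-q_i}.$$

*Both conditional laws are diffuse in probability.*

**Theorem 6 (Size bounds).** *Under Assumption 1, for every $\alpha\in(0,1)$,*

$$\limsup_nP(\hat p_n\le\alpha)\le-\log(1-\alpha).$$

*If $F$ is unbounded, there are uniform variables $U_n$ such that*

$$1-e^{-U_n}-o_p(1)\le\hat p_n\le U_n+o_p(1),\tag{1}$$

*so that also $\liminf_nP(\hat p_n\le\alpha)\ge\alpha$. If $F$ is bounded, then $\limsup_nP(\hat p_n\le\alpha)\le\alpha$.*

**Remark 7.** At nominal levels 1%, 5% and 10%, the upper bound equals 1.005%, 5.129% and 10.536%. It does not depend on $F$, the coefficients, $p$, $d$ or the trimming. Rejecting when $\hat p_n\le1-e^{-\alpha}$ gives asymptotic level $\alpha$ for every model in Assumption 1. For a 5% test this cut-off is 4.877%.

## 4 Asymptotic size and the tails of the innovations

The lower bound is attained at all levels exactly when the largest innovation has no direct influence on the maximum. Let

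$$\Delta_n=\max_{k\in K}|Y_k(\varepsilon)|-c\max_{t\le n}|\varepsilon_t|.$$

**Theorem 8 (Exact size).** *Let Assumption 1 hold with $F$ unbounded. Then $\hat p_n$ is asymptotically uniform if and only if $\Delta_n\to+\infty$ in probability. This condition holds if, for some $h>0$,*

$$P(|\varepsilon_1|>x+h)/P(|\varepsilon_1|>x)\to0\qquad(x\to\infty),\tag{2}$$

*as for Gaussian or centred Poisson innovations. It fails for Laplace innovations.*

**Theorem 9 (Sharpness).** *Let Assumption 1 hold, and let $P(|\varepsilon_1|>x)$ be regularly varying. Then*

$$\hat p_n\Rightarrow1-e^{-\tau(D+U)},$$

*where $U$ is uniform on $(0,1)$, $D$ is independent of $U$, and $P(D=j)=\tau(1-\tau)^j$ for $j\ge0$. In particular,*

$$P(\hat p_n\le\alpha)\to-\log(1-\alpha)\qquad\text{for all }\alpha\le1-e^{-\tau}.$$

**Remark 10.** Theorem 9 covers Student's $t$ with more than four degrees of freedom. The bootstrap is inconsistent there, because consistency and Proposition 4(1) would give a uniform $p$-value. All our results are asymptotic and concern a fixed null model. We do not treat power, unit roots, or explosive roots that are negative, complex or more than one in number.

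## 5 Proofs

Throughout, $\bar\xi=1+\max_t|\xi_t|$ and $\chi(q)=-\log(1-q)-q$.

### Proof of Proposition 2

**PART 1.** We treat an array that covers both the sample and the bootstrap sample. Its coefficients are $\phi+O(n^{-1/2})$. Its innovations $\xi_t$ are iid from a regular law with mean zero and variance $1+O(n^{-1/2})$.

Since the explosive root is simple, the autoregressive polynomial factors as $(1-\rho_nz)\psi_n(z)$ with $(\rho_n,\psi_n)=(\rho,\psi)+O(n^{-1/2})$. Let $\mu_n$ be the fixed point of the recursion, and put

$$V_t=\psi_n(L)(X_t-\mu_n),\qquad R_t=(1-\rho_nL)(X_t-\mu_n).$$

Then $V_t=\rho_nV_{t-1}+\xi_t$ and $\psi_n(L)R_t=\xi_t$. Because $\psi_n(1/\rho_n)\ne0$, the polynomials $\psi_n(z)$ and $z^j(1-\rho_nz)$, $0\le j\le p-2$, form a basis of the polynomials of degree below $p$. So the regressors may be replaced by $V_{t-1}$ and $z_t^n=(1,R_{t-1},\dots,R_{t-p+1})^\intercal$. The matrix of this change of basis has an invertible limit.

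Let $Z_n=V_0+\sum_{j\le n}\rho_n^{-j}\xi_j$. It converges weakly to a translate of $W/c$, so $1/Z_n=O_p(1)$. Uniformly in $t\le n$,

$$V_t=\rho_n^tZ_n+O(\bar\xi),\qquad R_t=O(\bar\xi),\qquad X_t=\frac{\rho_n^tZ_n}{\psi_n(1/\rho_n)}+O(\bar\xi).$$

With probability tending to one, every $X_t$ with $t\ge\ell$ is thus a strict record in the same direction. As $K$ is invariant under $k\mapsto n-k$, the thresholds produce exactly the splits $(0,k]$, $(k,n]$ with $k\in K$.

Let $I$ be one of $(0,k]$, $(k,n]$, $(0,n]$, and let $k'$ be its right endpoint. The estimates below are uniform in $I$. Normalise $(V_{t-1})_{t\in I}$ to a unit vector $g$, choosing the sign so that

$$g_t=(1-\rho_n^{-2})^{1/2}\rho_n^{t-k'}+O_p(n^{-10}).$$

With sums over $I$, put

$$y=\sum g_t\xi_t,\quad \kappa=|I|^{-1/2}\sum z_t^ng_t,\quad s_I=|I|^{-1/2}\sum z_t^n\xi_t,\quad \Gamma_I=|I|^{-1}\sum z_t^nz_t^{n\intercal}.$$

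We have $y=Y_{k'}+O_p(n^{-1/2}\bar\xi)$, $Y_{k'}=O(\bar\xi)$ and $\kappa=O_p(n^{-1/2}\bar\xi)$. By Lemma 11(a), $y^2=Y_{k'}^2+o_p(1)$ and $\kappa y=o_p(1)$.

Since $n^{-1}\sum_tE\|z_t^n-z_t(\xi)\|^2\to0$, Doob's inequality lets us replace $z_t^n$ by $z_t(\xi)$ in $s_I$. Lemma 11(b) then gives $s_I=O_p(1)$ and $\Gamma_I=\Gamma+o_p(1)$. The explained sum of squares of $\xi$ on $I$ is

$$y^2+(s_I-\kappa y)^\intercal(\Gamma_I-\kappa\kappa^\intercal)^{-1}(s_I-\kappa y)=Y_{k'}^2+s_I^\intercal\Gamma^{-1}s_I+o_p(1).\tag{3}$$

Add (3) for the two regimes and subtract it for $(0,n]$. The terms $Y_n^2$ cancel, leaving

$$\mathrm{RSS}_0-\mathrm{RSS}_1=Q_k+Y_k^2+o_p(1).$$

Finally, $\tilde\sigma^2=1+O_p(n^{-1/2})$ and $M(\xi)=o_p(n^{1/2})$. The statistic therefore equals $M(\xi)+o_p(1)$. In particular $T_n=M(\varepsilon)+o_p(1)$, which diverges for unbounded $F$ by Lemma 11(c).

**PART 2.** Take $\xi=\varepsilon$ and $I=(0,n]$. In the regression of $\varepsilon$ on $(z^n_t,g_t)$, the coefficients are $O_p(n^{-1/2})$ and $O_p(1)$ respectively. Hence $\tilde\phi-\phi=O_p(n^{-1/2})$ and $\sum(\tilde\varepsilon_t-\varepsilon_t)^2=O_p(1)$. Also,

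$$\tilde\varepsilon_t=\varepsilon_t+e_t'+e_t'',\qquad \max_t|e_t'|=O_p(n^{-1/2}\bar\varepsilon),\qquad |e_t''|\le O_p(1)\rho^{t-n},$$

where $\bar\varepsilon=1+\max_t|\varepsilon_t|$. So the empirical law of the residuals is regular, with mean zero and variance $1+O_p(n^{-1/2})$. Part 1 gives $T_n^*=M(\varepsilon^*)+o_{p^*}(1)$.

**PART 3.** Let $F$ be unbounded. As $E^*(\varepsilon_t^*-\varepsilon_t^\dagger)^2=O_p(1/n)$, Doob's inequality and Lemma 11(b) give $\max_K|Q_k(\varepsilon^*)-Q_k(\varepsilon^\dagger)|=o_{p^*}(1)$. The terms $e'$ change $Y_k^2$ by $O_p(n^{-1/2}\bar\varepsilon^2)=o_p(1)$.

The terms $e''$ change $Y_k(\varepsilon^\dagger)$ by $D_k=c\sum_{j<\ell}\rho^{-j}e''_{I_{k-j}}$. Using $Y_k(\xi)^2\le C\sum_j\rho^{-j}\xi_{k-j}^2$, we obtain

$$E^*\sum_{k\in K}|D_k|\big(1+Y_k(\varepsilon^\dagger)^2\big)\le C\sum_t|e_t''|\Big(1+\varepsilon_t^2+\frac1n\sum_s\varepsilon_s^2\Big)=O_p(1).$$

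Thus, at indices with $|Y_k(\varepsilon^\dagger)|\ge y\ge1$, the change in $Y_k^2$ is at most $1/y$ times a tight variable. For fixed $y$, the remaining indices contribute a tight amount to either maximum, whereas $\max_K|Y_k(\varepsilon^\dagger)|\to\infty$. Letting $y\to\infty$ gives $M(\varepsilon^*)=M(\varepsilon^\dagger)+o_{p^*}(1)$. ∎

### Proof of Proposition 4

*Blocks.* Fix $J$. Put $s_j=a+j\tau/J$ and split $K$ at the points $ns_j$ into intervals $K_1,\dots,K_J$. Cut time into *cells* of $\ell$ indices, and group these into *blocks* of $\ell$ cells. In each $K_j$ select $b_n$ complete blocks, where $b_n\ell^2=n\tau/J+O(\ell^2)$.

For a block $\beta$, let $M_\beta$ be the maximum of $Y_k^2$ over the block without its first cell. It depends only on the $\xi_t$ in $\beta$. Let $\bar M_j$ be the largest $M_\beta$ among the selected blocks of $K_j$.

The maxima of $Y_k^2$ over cells of the same parity are iid. The omitted cells are a vanishing fraction of the cells of either parity that meet $K_j$. By exchangeability, $\bar M_j=\max_{K_j}Y_k^2$ with probability tending to one. On that event,

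$$\Big|M(\xi)-\max_j\{Q_{\lfloor ns_j\rfloor}+\bar M_j\}\Big|\le\max_j\max_{k\in K_j}|Q_k-Q_{\lfloor ns_j\rfloor}|.\tag{4}$$

By Lemma 11(b), the right side vanishes in probability as $n\to\infty$ and then $J\to\infty$.

*Asymptotic independence.* Let $\xi^\circ$ be the centred sample. Let $\omega_\beta$ be the increment of $S(\xi^\circ)$ over $\beta$, computed with all variables before $\beta$ set to zero. Block sums of the $\omega_\beta$ approximate the increments of $S(\xi^\circ)$ over the $K_j$ and over the two outer intervals. The mean square error is $O(\ell^{-2}+\ell^2/n)$.

As $E\|\omega_\beta\|^4=O(\ell^8/n^2)$, we have $b_nP(\|\omega_\beta\|>\delta)\to0$ for every $\delta>0$. Let $\pi=P(M_\beta>y)$. The pairs $(\omega_\beta,M_\beta)$ are iid, so with sums over the selected blocks of $K_j$,

$$\begin{aligned}\Big|E\big[e^{i\theta^\intercal\sum\omega_\beta}I(\bar M_j\le y)\big]-(1-\pi)^{b_n}Ee^{i\theta^\intercal\sum\omega_\beta}\Big|&\le b_n(1-\pi)^{b_n-1}\big|\mathrm{Cov}\big(e^{i\theta^\intercal\omega_\beta},I(M_\beta>y)\big)\big|\\&\le b_n(1-\pi)^{b_n-1}\big\{2\pi\|\theta\|\delta+2P(\|\omega_\beta\|>\delta)\big\}.\end{aligned}$$

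Since $b_n\pi(1-\pi)^{b_n-1}\le1$ and $\delta$ is arbitrary, the left side tends to zero uniformly in $y$.

Different intervals use independent blocks. By the continuity theorem, for arbitrary levels $y_{n,j}$, the event $\{\bar M_j\le y_{n,j}\text{ for all }j\}$ is asymptotically independent of the vector of increments. Partition a large cube for that vector into finitely many small cubes, on which the $Q_{\lfloor ns_j\rfloor}$ are almost constant. Together with (4), this shows the following. For each $\delta>0$ and each large $J$, for all large $n$ and all $x$,

$$\Phi_{n,J}(x-\delta)-\delta\le P(M(\xi)\le x)\le\Phi_{n,J}(x+\delta)+\delta.\tag{5}$$

Here $\Phi_{n,J}$ is the distribution function of $\max_j\{Q(s_j)+\bar M_j\}$, with $Q$ independent of the iid variables $\bar M_j$. Lemma 12 gives $\Phi_{n,J}(x+\delta)-\Phi_{n,J}(x)\le C\sqrt\delta$, with $C$ free of $n$ and $J$. This proves part 1.

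*Comparison of the maxima.* For $y\ge0$, write $\{M_\beta>y\}=E^+\cup E^-$, where $E^\pm$ is the event that $\pm Y_k>\sqrt y$ for some retained $k\in\beta$. The event $E^+$ is increasing in the $\ell^2$ variables of the block, and $E^-$ is decreasing.

Under a product measure, an increasing and a decreasing event are negatively correlated (Harris, 1960). So $P(E^+\cap E^-)\le P(E^+)P(E^-)$, and uniformly in $y$,

$$P(\bar M_j\le y)=\exp\{-b_n[P(E^+)+P(E^-)]\}+o(1).$$

Every one-dimensional section of $E^\pm$ is a half-line, empty, or $\mathbb R$. Replacing $H_n$ by $H_n'$ one coordinate at a time therefore changes $P(E^\pm)$ by a factor between $(1+\delta_n)^{-\ell^2}$ and $(1+\delta_n)^{\ell^2}$. Both tend to one. The two versions of $\Phi_{n,J}$ thus differ by $o(1)$ uniformly, and (5) gives part 2. ∎

### Proof of Proposition 5

*A hybrid law.* Let $H_n^0$ be the law of $F^{-1}(\zeta)$ for $\zeta$ uniform on $[w,1-w]$. Define the $\mathcal G_n$-measurable law

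$$\nu_n=\Big(1-\frac Nn\Big)H_n^0+\frac1n\sum_{i=1}^N\delta_{v_i}.$$

By Hölder's inequality, $E[|\varepsilon_1|I(1\text{ is extreme})]=O(n^{-3/5})$. Also $E[\varepsilon_1^4I(1\text{ is extreme})]\to0$. Hence $H_n^0$ is regular. So are $\nu_n$ and the empirical law of $\varepsilon$, in probability.

Compare the last two laws on the $\zeta$ scale. They agree on half-lines whose endpoint is outside $[w,1-w]$. Every other half-line has expected count at least $n^{1/5}$. Apply Chernoff's bound and a union bound over a grid of mesh $1/n$. With probability tending to one, both laws give all these half-lines their Lebesgue measure times $1+O(n^{-1/20})$.

The monotone map $F^{-1}$ preserves this comparison. By Propositions 2 and 4, the bootstrap laws of $T_n^*$ are diffuse. Moreover, they may be replaced by the laws of $M(\xi)$, with $\xi$ iid from $\nu_n$.

*Planting the extremes.* Condition on $\mathcal G_n$. We may assume that $\nu_n$ is regular, $N\le3n^{1/5}$, and $\bar v:=1+\max_i|v_i|=o(n^{1/4})$. Let $\eta$ be an iid sample from $H_n^0$. To *plant* a value means to overwrite $\eta$ with it at an independent uniform position. Up to total variation error $O(N^2/n)$:

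- the sample $\varepsilon$ is obtained by planting each $v_i$ once;
- a sample from $\nu_n$ is obtained by planting each $v_i$ an independent Poisson(1) number of times.

Let $\xi$ be the result of either scheme. With probability tending to one, the planted positions are more than $\ell$ apart, and none is within $\ell$ of the first index attaining $M(\eta)$.

Let $\vartheta<1$ bound the geometric decay rate of the coefficients of $1/\psi$. Planting $v$ at $t$ changes each partial sum of $z_s\xi_s$ by at most

$$C|v-\eta_t|\Big(\|z_t(\eta)\|+\sum_{j\ge1}\vartheta^j|\eta_{t+j}|\Big),$$

which has mean $O(\bar v)$. Interactions between planted points carry a factor $\vartheta^\ell$ and are negligible. Thus $\max_k\|S_k(\xi)-S_k(\eta)\|=O_p(N\bar v/\sqrt n)=o_p(1)$.

It follows that $M(\xi)=\tilde M+o_p(1)$. Here $\tilde M$ is the largest of $M(\eta)$ and, over all planted pairs $(v,t)$, the numbers

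$$M(v,t)=\max_{k\in K,\ t\le k<t+\ell}\Big\{Q_k(\eta)+\big(Y_k(\eta)+c\rho^{t-k}(v-\eta_t)\big)^2\Big\}.$$

An empty maximum is $-\infty$. Put $f(v,x)=n^{-1}\#\{t:M(v,t)>x\}$ and $f_i=f(v_i,x)$. For large $n$ we have $f\le(|K|+\ell)/n\le\tau'$, with $\tau'<1$ fixed. In the two schemes, $\tilde M$ has distribution functions

$$\tilde A(x)=E\Big[I(M(\eta)\le x)\prod_i(1-f_i)\Big],\qquad \tilde A^*(x)=E\Big[I(M(\eta)\le x)\prod_ie^{-f_i}\Big].$$

The functions $\tilde A^*$ are diffuse by Proposition 4(1). To see that the $\tilde A$ are too, we show that for $x<x'$,

$$\tilde A(x')-\tilde A(x)\le\frac{\tilde A^*(x')-\tilde A^*(x)}{1-\tau'}.$$

This holds for each fixed $\eta$. If $M(\eta)>x$, it follows from $1-f\le e^{-f}$. Otherwise put $\lambda=\sum_i[f(v_i,x)-f(v_i,x')]$. The left integrand is then at most

$$e^{-\sum_if(v_i,x')}\big(1-e^{-\lambda/(1-\tau')}\big)\le e^{-\sum_if(v_i,x')}\,\frac{1-e^{-\lambda}}{1-\tau'},$$

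as required. So $\tilde A$ and $\tilde A^*$ approximate the two distribution functions of the proposition uniformly.

*The $f_i$ are almost non-random.* By Lemma 11(c), we can choose $x_n\to\infty$ with $P(M(\eta)\le x_n)\to0$. For $x\le x_n$ take $G_n(x)=0$. For $x>x_n$ we claim that there are constants $\gamma_n\downarrow0$ such that

$$M(\eta)\le x\quad\Longrightarrow\quad\sup_v\big|f(v,x)-\tau P(|cv+W|>\sqrt x)\big|\le\gamma_n,\tag{6}$$

outside an event whose probability is $o(1)$ uniformly in $x$.

The term $k=t$ in $M(v,t)$ exceeds $x$ when $t\in K$ and $|cv+W_t(\eta)|>\sqrt{x-Q_t(\eta)}$. The right side is $\sqrt x+o_p(1)$, uniformly. By Lemma 11(c), this happens for a fraction $\tau P(|cv+W|>\sqrt x)+o_p(1)$ of all $t$, uniformly in $v$ and $x$.

If $c|v|>\sqrt{\rho x}$, this fraction is $\tau+o_p(1)$. Since $f\le\tau+o(1)$, the claim holds for such $v$.

Suppose instead that $c|v|\le\sqrt{\rho x}$. Discard the $t$ for which $|\eta_t|>x^{1/4}$, or $|Y_{t+j}(\eta)|>x^{1/4}$ for some $1\le j\le x^{1/4}$ with $t+j\in K$. By Chebyshev's inequality their expected fraction is $O(x^{-1/4})$. For the other $t$, consider $k=t+j$.

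- If $1\le j\le x^{1/4}$, the modified $|Y_k|$ is at most $\sqrt{x/\rho}+2x^{1/4}$. As $\max_KQ_k=O_p(1)$, the term stays below $x$.
- If $j>x^{1/4}$ and $M(\eta)\le x$, planting changes $Y_k^2$ by at most $Cx\rho^{-x^{1/4}}=o(1)$. The term can then exceed $x$ only if $M(\eta)$ is within $o(1)$ of $x$. By Proposition 4(1), this has probability $o(1)$.

This proves (6).

*Conclusion.* Let $\Omega_x$ be the event that $M(\eta)\le x$ and the bound in (6) holds. On it, $0\le f_i-q_i\le2\gamma_n$. Set

$$G_n(x)=E\big[I(\Omega_x)e^{-\sum(f_i-q_i)}\big]\in[0,1].$$

Then $\tilde A^*=A_n^*+o(1)$. With $\Lambda=\sum f_i$ and $\chi'(f)=f/(1-f)$, we have on $\Omega_x$

$$\Big|\prod(1-f_i)-e^{-\sum(f_i-q_i)}\prod(1-q_i)\Big|\le e^{-\Lambda}\sum[\chi(f_i)-\chi(q_i)]\le\frac{2\gamma_n\Lambda e^{-\Lambda}}{1-\tau'}=O(\gamma_n).$$

Hence $\tilde A=A_n+o(1)$. ∎

### Proof of Theorem 6

Let $F$ be unbounded. Clearly $A_n\le A_n^*$. Also,

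$$1-A_n\le(1-G_n)+\sum q_i\le-\log G_n+\sum q_i=-\log A_n^*.$$

Therefore

$$A_n\le A_n^*\le e^{A_n-1}.\tag{7}$$

Let $1-U_n$ be the randomised probability integral transform of $M(\varepsilon)$ given $\mathcal G_n$. It is exactly uniform. By Propositions 2 and 5, including diffuseness,

$$A_n(M(\varepsilon))=1-U_n+o_p(1),\qquad A_n^*(M(\varepsilon))=1-\hat p_n+o_p(1).\tag{8}$$

Substituting (8) in (7) gives (1), and both size bounds follow.

Now let $F$ be bounded, and let $y$ be the essential supremum of $|c\varepsilon_0+W|$. It equals $c/(1-\rho^{-1})$ times that of $|\varepsilon_0|$, so $|Y_k(\varepsilon)|\le y$. Hence

$$T_n\le\max_KQ_k(\varepsilon)+y^2+o_p(1).$$

By Lemma 11(c), for every $\delta>0$ each $K_j$ contains some $k$ with $|Y_k(\varepsilon^*)|>y-\delta$, with probability tending to one. Letting $J\to\infty$,

$$T_n^*\ge\max_KQ_k(\varepsilon^*)+y^2-o_{p^*}(1).$$

Both maxima of $Q_k$ converge weakly to $\sup_{[a,1-a]}Q$, whose distribution function $F_Q$ is continuous by Lemma 12. Thus $\hat p_n\ge1-F_Q(\max_KQ_k(\varepsilon))-o_p(1)$, and the right side is asymptotically uniform. ∎

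### Proof of Theorem 8

Evaluate $A_n$, $A_n^*$ and $q_i$ at $x=M(\varepsilon)$. Note that $A_n=A_n^*e^{-\sum\chi(q_i)}$.

*Sufficiency.* Since $\sqrt{M(\varepsilon)}\ge\max_K|Y_k|$, each $q_i$ is at most $\tau P(|W|>y)$ evaluated at $y=\Delta_n$. If $\Delta_n\to\infty$, then

$$0\le A_n^*-A_n\le e^{-\sum q_i}\sum\chi(q_i)\le C\max_iq_i=o_p(1).$$

By (8), $\hat p_n=U_n+o_p(1)$.

*Necessity.* Suppose that $P(\Delta_n\le h)\ge2\delta>0$ along a subsequence. Let $v$ be an innovation of largest modulus. With probability tending to one it is among the $v_i$, and $F$ is unbounded in the direction of its sign. The law of $W$ is then unbounded in the same direction.

We have $\sqrt{M(\varepsilon)}=\max_K|Y_k|+o_p(1)$. So there is a constant $q_0>0$ such that $q(v,M(\varepsilon))\ge q_0$ on $\{\Delta_n\le h\}$, apart from an event of vanishing probability. There, $A_n^*-A_n\ge A_n(e^{\chi(q_0)}-1)$.

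With probability at least $\delta$, both $\Delta_n\le h$ and $1-U_n\ge\delta$ hold. By (7) and (8),

$$E\hat p_n\le\tfrac12-\delta^2(e^{\chi(q_0)}-1)+o(1)$$

along the subsequence. Hence $\hat p_n$ is not asymptotically uniform.

*Light tails.* Let $x_n$ be the $(1-1/n)$-quantile of $|\varepsilon_1|$. Under (2),

$$nP(|\varepsilon_1|>x_n+h)\to0,\qquad nP(|\varepsilon_1|>x_n-1-h)\to\infty.$$

Passing to subsequences and changing signs if necessary, assume $nP(\varepsilon_1>x_n-1-h)\to\infty$. Then $W$ is unbounded above.

Fix $b>0$. By Lemma 11(c), a positive fraction of $k\in K$ have $W_k>b$. Consider the events $E_k=\{W_k>b,\ \varepsilon_k>x_n-1-h\}$. Their conditional probabilities $\pi_k$ given the past satisfy $\sum_K\pi_k\to\infty$ in probability. The usual supermartingale bound gives $E[I(\text{no }E_k\text{ occurs})e^{\sum\pi_k}]\le1$. So some $E_k$ occurs with probability tending to one, and then $\Delta_n\ge b-c(1+2h)$ with probability tending to one. As $b$ is arbitrary, $\Delta_n\to\infty$.

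*Laplace tails.* If $P(|\varepsilon_1|>x)=e^{-x/\theta}$, then $Ee^{|W_k|/(c\theta)}\le\prod_{j\ge1}(1-\rho^{-j})^{-1}<\infty$. Thus $P(|Y_k|>x)\le Ce^{-x/(c\theta)}$ and $\max_K|Y_k|\le c\theta\log n+O_p(1)$. Since $\max_t|\varepsilon_t|=\theta\log n+O_p(1)$, the variable $\Delta_n$ is bounded above in probability. ∎

### Proof of Theorem 9

Let $x_n$ be the $(1-1/n)$-quantile of $|\varepsilon_1|$, and break ties at random. By regular variation, any fixed number of the largest $|\varepsilon_t|/x_n$ converge jointly to almost surely distinct positive limits. Their positions are uniformly random.

Let $v=\varepsilon_{k_0}$ have the largest modulus among $k\in K$, and let $s$ be its sign. Let $D_n$ be the number of innovations of larger modulus in the whole sample. Then $D_n\Rightarrow D$. For small $\delta$, with probability close to one, no other $|\varepsilon_t|/|v|$ lies in $[1-\delta,1+\delta]$.

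Call a value *large* if its modulus exceeds $x_n/\ell^2$. By Potter's bounds, each of $\xi=\varepsilon$ and $\xi=\varepsilon^\dagger$ has $O_p(\ell^C)$ large entries. With probability tending to one, none is within $\ell$ of another or of an endpoint of $K$. Then

$$|Y_k(\xi)|\le c\max_{j<\ell}\rho^{-j}|\xi_{k-j}|+o(x_n),\qquad Y_k(\xi)=c\xi_k+o(x_n)\ \text{ if }\xi_k\text{ is large}.$$

Since $\max_KQ_k=O_p(1)$, Proposition 2 gives

$$\sqrt{T_n}=c|v|+sW_{k_0}(\varepsilon)+o_p(1).$$

The same bounds show that, up to negligible probability, $T_n^*\ge T_n$ exactly when one of the following occurs:

- one of the $D_n$ larger innovations is drawn at some $k\in K$;
- $v$ is drawn at some $k\in K$ with $sW_k(\varepsilon^\dagger)\ge sW_{k_0}(\varepsilon)+o_{p^*}(1)$.

The numbers of draws in $K$ of these $D_n+1$ values are asymptotically independent Poisson($\tau$) variables. The $W_k(\varepsilon^\dagger)$ at the copies of $v$ are asymptotically independent copies of $W$, whose law is continuous. Therefore

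$$\hat p_n=1-e^{-\tau(D_n+U_n')}+o_p(1),$$

where $U_n'$ is the survival function of $sW$ evaluated at $sW_{k_0}(\varepsilon)$.

Condition on the values and positions of a fixed large number of the innovations of largest modulus. The others are iid from $F$ truncated at a level tending to infinity. So $W_{k_0}(\varepsilon)$ is asymptotically distributed as $W$ and independent of $(D_n,s)$. It follows that $(D_n,U_n')\Rightarrow(D,U)$.

Finally, if $\lambda=-\log(1-\alpha)\le\tau$, then

$$P(\tau(D+U)\le\lambda)=P(D=0)\,\lambda/\tau=\lambda.\qquad∎$$

# Supplement

## A Auxiliary Lemmas

**Lemma 11.** *Let $\xi$ be an iid sample from a regular law $H_n$, and let $\xi^\circ_t=\xi_t-E\xi_t$.*

*(a) $\bar\xi=o_p(n^{1/4})$.*

*(b) Uniformly in $k$, $n^{-1}\sum_{t\le k}z_t(\xi^\circ)z_t(\xi^\circ)^\intercal=(k/n)\Gamma+o_p(1)$. The process $S_{\lfloor ns\rfloor}(\xi^\circ)$ converges weakly to standard Brownian motion. Moreover, $\max_K|Q_k(\xi)-Q_k(\xi^\circ)|=o_p(1)$, so $Q_{\lfloor ns\rfloor}(\xi)\Rightarrow Q(s)$ uniformly on $[a,1-a]$.*

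*(c) Over any sequence of intervals in $K$ with length of order $n$, the empirical distribution functions of $W_k(\xi)$ and $Y_k(\xi)$ converge uniformly in probability to those of $W$ and $c\varepsilon_0+W$. In particular, $\max_K|Y_k|\to\infty$ in probability if $F$ is unbounded.*

*Proof.* Regularity makes $\xi_1^4$ uniformly integrable. So $nP(|\xi_1|>\delta n^{1/4})\to0$, which is (a).

The non-constant entries of $z_t(\xi^\circ)$ are linear processes with geometrically decaying coefficients and bounded fourth moments. Chebyshev's inequality gives the law of large numbers at each $k=\lfloor ns\rfloor$, and monotonicity in $k$ makes it uniform. The martingale differences $z_t(\xi^\circ)\xi_t^\circ$ have bounded fourth moments, so the martingale functional central limit theorem applies.

Restoring the mean $m_n=O(n^{-1/2})$ adds $(k/n)\sqrt n\,m_n\Gamma^{-1/2}(1,0,\dots,0)^\intercal+o_p(1)$ to $S_k$, uniformly. This linear term cancels in $Q_k$, which proves (b).

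For (c), $W_k$ and $Y_k$ converge weakly to the stated variables. Both sequences are $\ell$-dependent, so their empirical distribution functions have variance $O(\ell/n)$ at each point. The limits are continuous, so the convergence is uniform. ∎

**Lemma 12.** *There is a constant $C$, depending only on $a$, such that for every finite set $\mathcal S\subset[a,1-a]$, all real numbers $m_s$ and $x$, and all $\delta>0$,*

$$P\Big(x<\max_{s\in\mathcal S}\{Q(s)+m_s\}\le x+\delta\Big)\le C\sqrt\delta.$$

*The same bound holds for $\sup_{[a,1-a]}Q$.*

*Proof.* Condition on the last $p-1$ coordinates of $B$ and absorb them into $m_s$. Write

$$\frac{B_1(s)}{\sqrt{s(1-s)}}=h(s)\mathcal Z+\mathcal Z^0(s),$$

where $\mathcal Z=2B_1(1/2)$ is standard normal and independent of $\mathcal Z^0$. The correlation $h(s)$ is at least $h_0=\sqrt{a/(1-a)}$.

Given $\mathcal Z^0$, the inequalities $(h(s)\mathcal Z+\mathcal Z^0(s))^2\le x-m_s$ confine $\mathcal Z$ to a possibly empty interval. Raising $x$ by $\delta$ lengthens this interval by at most $2\sqrt\delta/h_0$. The normal density is bounded, so the result follows. The argument does not use the finiteness of $\mathcal S$, so it also covers the supremum. ∎
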